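# Local Optimality Certifies Significance in Multilayer Community Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multilayer Extraction procedure of Wilson, Palowitch, Bhamidi and Nobel climbs a normalized modularity score and reports the vertex-layer sets at which it stops, without testing them. We ask whether stopping is itself a test.

We consider networks with independent edges, arbitrary overlapping structure and enough background. We show that every small local maximum with enough edges obeys a bound on its selection bias in which neither the size of the set nor the size of the network appears. When the observed excess density is faint, asymptotically at least a fraction $1-\sqrt3/2$ of it is real, and this constant is optimal.

In pure noise there is a sharp threshold $p_*\approx0.046$ for the edge density. Above it, every local maximum contains a constant fraction of the vertices or of the layers. Below it, small false communities exist when there are polynomially many layers. We also determine which powers of the number of layers can normalize the score without losing this protection. For densities of at least $1/2$, the critical power is $\sqrt2$.

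## 1 Introduction

A multilayer network consists of $m$ graphs on a common set of $n$ vertices. A group of vertices may be tightly connected in some layers and unremarkable in the others, so a community is described by a vertex set $B$ together with a layer set $L$. Wilson et al. (2017) introduced a score $H(B,L)$ for such pairs, and a greedy procedure, Multilayer Extraction, that searches for its local maxima. They proved that the global maximizer is consistent in a block model with two large communities. In their largest application, however, the procedure returns hundreds of sets averaging about eight vertices out of 14,489. No theory covers such sets.

This paper asks what can be inferred from the bare fact that a small set is a local maximum. One might expect the answer to be nothing, since random objective functions usually have many small local maxima. The extraction score behaves differently, for a reason that a rough calculation reveals.

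Let $(B,L)$ have $b$ vertices, $k$ layers and standardized edge count $z$. An outside vertex improves the score if its standardized connection to the set exceeds $z/\sqrt{2b}$, and the best of $n$ unrelated vertices reaches $\sqrt{2\log n}$ by chance. An outside layer improves the score if it exceeds $z/(2\sqrt k)$, and the best of $m$ reaches $\sqrt{2\log m}$. The search can therefore stop only if
$$b\log n+k\log m\ \le\ \Big(\frac12+\frac14\Big)\frac{z^2}{2}.$$
The left side is roughly the logarithm of the number of candidate sets, and noise alone cannot push $z^2/2$ above it. Since $\frac12+\frac14<1$, a set at which the search stops is too strong to be noise.

We make this argument rigorous and find where it fails. There are three main results.

1. Every small local maximum with enough edges satisfies an inequality that links its observed, null and true edge densities (Theorem 3). The layers may be sparse or dense, and the number and overlap of the communities are unrestricted.

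2. For faint local maxima, the fraction of the observed excess that can be due to selection is asymptotically at most $\sqrt3/2$. This value is attained (Theorem 4).

3. In pure noise, small local maxima appear at a sharp boundary determined by the edge density and the layer normalization (Theorem 5). The calculation above can fail because the rate function of a Bernoulli variable is not quadratic.

### 1.1 Related Work

Consistency theorems for community scores usually concern global maximizers (Bickel and Chen, 2009; Zhao et al., 2011; Wilson et al., 2017). For local search over partitions, Cohen-Addad et al. (2020) prove recovery of two large blocks, while Bhamidi et al. (2026) establish an overlap gap that obstructs local methods when there are more blocks.

The closest landscape results point in the opposite direction from ours. Bhamidi et al. (2017) show that an $n\times n$ Gaussian matrix has, for fixed $k$, on the order of $n^k/(\log n)^{(k-1)/2}$ locally optimal $k\times k$ submatrices. Gheissari et al. (2023) let the size vary in a penalized clique objective and find many small local optima that miss the planted clique. In both settings local optimality is not evidence of structure.

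Significance scores for optimized communities were proposed by Lancichinetti et al. (2010), Kojaku and Masuda (2018) and Palowitch (2019). The first of these compares a community with the best of the outside vertices under a null model, an idea that our proof shares. Ancell et al. (2025) obtain valid inference after selection by splitting the observed network. All of these methods add a separate inferential step. We know of no earlier result showing that the stopping condition of a community search already implies significance.

Our existence proofs use the truncated second moment method of Butucea and Ingster (2013) and Arias-Castro and Verzelen (2014).

### 1.2 Overview of the Paper

Section 2 defines the score and its local maxima. Section 3 states the results, Section 4 proves them, and Section 5 lists open questions. Two technical lemmas are proved in Appendix A, and the threshold is located in Appendix B.

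## 2 The Score and Its Local Maxima

### 2.1 The Score

Let $A_\ell(u,v)$ indicate an edge between $u$ and $v$ in layer $\ell$. Let $d_\ell(u)$ be the degree of $u$ in that layer, and put
$$\widehat M_\ell(u,v)=\frac{d_\ell(u)d_\ell(v)}{\sum_w d_\ell(w)},\qquad W_\ell(B)=\sum_{u,v\in B:\,u<v}\big(A_\ell(u,v)-\widehat M_\ell(u,v)\big).$$
Throughout, $b=|B|\ge2$ and $k=|L|\ge1$. For fixed $a\in(0,2)$ define
$$H_a(B,L)=\frac{\big(\sum_{\ell\in L}W_\ell(B)_+\big)^2}{n^2\binom b2\,k^a}.$$
Wilson et al. compare the exponents $a=0,1,2$ and adopt $H=H_1$.

**Definition 1.** A pair $(B,L)$ is a *local maximum* if $H_a(B,L)>0$ and no addition or deletion of one vertex or one layer increases $H_a$.

An output of Multilayer Extraction is always stable under vertex moves. It is also stable under layer moves if its layer set is the one last proposed by the layer search. If that search is run over all prefixes of its ranking of the layers, stability under layer moves always holds.

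### 2.2 Densities and Rates

A *cell* is a pair of distinct vertices together with a layer. We use three kinds of sets of cells.

- The *box* $\mathcal C$ of $(B,L)$ consists of the $N=k\binom b2$ cells with both vertices in $B$ and layer in $L$.
- The *slice* of a vertex $u\notin B$ consists of the $bk$ cells joining $u$ to $B$ in the layers of $L$.
- The *slice* of a layer $\ell\notin L$ consists of the $\binom b2$ cells inside $B$ in layer $\ell$.

Write $f[\mathcal S]$ for the average of an array $f$ over a set $\mathcal S$ of cells. The observed and null densities of $(B,L)$ are $\hat\rho=A[\mathcal C]$ and $\hat\mu=\widehat M[\mathcal C]$. Its *selection entropy* is
$$\mathcal E=b\log(en/b)+k\log(em/k)\ \ge\ \log\Big(\tbinom nb\tbinom mk\Big).$$

Let $\mathrm{kl}(y,q)=y\log\frac yq+(1-y)\log\frac{1-y}{1-q}$. Put $I_q(x)=\mathrm{kl}(q+x,q)$ for $0\le x\le1-q$, and $I_q(x)=\infty$ for larger $x$. For $0\le x\le 1-q$ and $0\le\theta\le1$ we have
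$$I_q(\theta x)=x^2\int_0^1\frac{(\theta-t)_+\,dt}{(q+tx)(1-q-tx)},\qquad I_q(x)\le\frac{x^2}{q(1-q)}.\tag{1}$$
Our results are governed by the convex function
$$\Psi_{q,a}(x)=2I_q(x/2)+I_q(ax/2).$$

## 3 Significance Analysis

### 3.1 The Models

Edges are independent, with probabilities $P_\ell(u,v)$. The array $P$, the number $m$ and a density scale $p$ may depend on $n$. We abbreviate "with probability tending to one as $n\to\infty$" to w.h.p. For a fixed constant $K\ge2$ we always assume
$$p\le1-1/K,\qquad \frac{np}{\log(nm)}\to\infty,\qquad np/K\le\mathbb E\,d_\ell(u)\le Knp\quad\text{for all }u,\ell.\tag{2}$$
Define $M$ as $\widehat M$ with expected degrees in place of degrees. The true density and the population null density of $(B,L)$ are $\rho=P[\mathcal C]$ and $\mu=M[\mathcal C]$.

We treat two kinds of background. Each comes with a reference density $q$, an observed excess $\widehat\Delta$ and a true excess $\Delta$.

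**(F) Flat background.** We have $P\ge p$ everywhere. There are sets $V_0$ of at least $n/K$ vertices and $L_0$ of at least $m/K$ layers such that $P=p$ on every cell that has a vertex in $V_0$ or its layer in $L_0$. Put
$$q=p,\qquad\widehat\Delta=\hat\rho-\min(p,\hat\mu),\qquad\Delta=\rho-\min(p,\mu).$$

**(D) Degree-corrected background.** We have $p\to0$ and $P\le Kp$ everywhere. Put
$$q=\hat\mu,\qquad\widehat\Delta=\hat\rho-\hat\mu,\qquad\Delta=\rho-\mu.$$

**Definition 2.** A pair $(B,L)$ is *$c$-admissible* if $b\le cn$, $k\le cm$, and its box contains at least $(b+k)/c$ edges.

Under (D) we also require that $\hat\rho\le Kp$, and that at least $n/K$ outside vertices and $m/K$ outside layers are *witnesses*. A witness is a vertex or layer whose slice $\mathcal S$ satisfies
$$P[\mathcal S]\ge\max\{M[\mathcal S],\mu\}-c\widehat\Delta-Kp/n.$$

For example, take the Chung–Lu model $P_\ell(u,v)=p\,\phi_\ell\theta_u\theta_v$, with weights bounded away from $0$ and $\infty$. Then $M=P+O(p/n)$. For large $K$, every outside vertex whose weight is at least the mean weight of $B$ is a witness, and likewise for layers. The requirement thus excludes only sets whose mean weight lies at the very top of the distribution.

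We call $m=o(\log n)$ the *few-layer case*. In this case we drop the set $L_0$, the condition $k\le cm$ and the requirement of witness layers.

### 3.2 Significance of Local Maxima

**Theorem 3.** *Assume (F) or (D). For every $\varepsilon>0$ there is $c=c(\varepsilon,K,a)>0$ such that w.h.p. every $c$-admissible local maximum of $H_a$ satisfies*
$$\max\big\{\mathcal E/N,\ \mathrm{kl}(\hat\rho,\rho)\big\}\le\Psi_{q,a}\big((1+\varepsilon)\widehat\Delta\big)\qquad\text{and}\qquad|\hat\mu-\mu|+p/n\le\varepsilon\widehat\Delta.\tag{3}$$
*In the few-layer case, (3) holds with $\Psi_{q,0}$ in place of $\Psi_{q,a}$.*

For $a=1$ and $\widehat\Delta\ll p$ we have $\Psi_{q,1}\approx\frac34I_q$. The nominal Chernoff $p$-value $\exp(-NI_q(\widehat\Delta))$ is then at most about $e^{-4\mathcal E/3}$. It therefore survives a Bonferroni correction over all sets of the same size.

The bound on $\mathrm{kl}(\hat\rho,\rho)$ controls how much selection can inflate the observed excess.

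**Theorem 4.** *Let $a<\sqrt2$ and $\kappa_a=\frac12\sqrt{2+a^2}$, so that $\kappa_1=\sqrt3/2$.*

*(a) Assume (F) or (D). For every $\varepsilon>0$ there is $c>0$ such that w.h.p. every $c$-admissible local maximum with $\widehat\Delta\le cp$ satisfies*
$$|\Delta/\widehat\Delta-1|\le\kappa_a+\varepsilon.$$
*In the few-layer case this holds with $\kappa_0=1/\sqrt2$.*

*(b) For fixed $p$ and $\varepsilon$ there is a model of type (F), with $m=n$, that has the following property. For every $c>0$, w.h.p. some $c$-admissible local maximum with $\widehat\Delta\le cp$ has $\Delta/\widehat\Delta\le1-\kappa_a+\varepsilon$.*

*(c) Assume (D) and $a=1$. There are an absolute constant $\varepsilon_0>0$ and $c=c(K)>0$ such that w.h.p. every $c$-admissible local maximum with $\hat\rho\le6.8\,\hat\mu$ has $\Delta\ge\varepsilon_0\widehat\Delta$.*

In the Chung–Lu model $\Delta=O(p/n)$. Part (c) and the second inequality in (3) then show that, for small $c$, no $c$-admissible local maximum has $\hat\rho\le6.8\,\hat\mu$.

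#### 3.2.1 Local maxima in pure noise

Define
$$R(p,a)=\sup_{0<x\le1-p}\frac{\Psi_{p,a}(x)}{I_p(x)}.$$
The next theorem needs no admissibility condition.

**Theorem 5.** *Fix $p\in(0,1)$ and $a\in(0,2)$. Let $P\equiv p$ and $\log m=o(n)$.*

*(a) If $m=o(\log n)$, there is $c>0$ such that w.h.p. every local maximum has $b>cn$.*

*(b) If $R(p,a)<1$, there is $c>0$ such that w.h.p. every local maximum has $b>cn$ or $k>cm$.*

*(c) If $R(p,a)>1$ and $\log m\asymp\log n$, then w.h.p. there is a local maximum with $b,k\asymp\sqrt{\log n}$. More precisely, for each fixed $x\in(0,1-p)$ with $I_p(x)<\Psi_{p,a}(x)$, w.h.p. there is such a maximum with $\hat\rho=p+x+o(1)$.*

**Proposition 6.** *There is $p_*\in(0.04,0.05)$ such that $R(p,1)>1$ for $p<p_*$ and $R(p,1)<1$ for $p>p_*$. Moreover $R(p,a)\ge(2+a^2)/4$ for all $p$, with equality when $p\ge1/2$.*

Numerically, $p_*\approx0.046$.

### 3.3 Discussion of theoretical results

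Theorem 5 gives a new reason for the normalization $a=1$. Every $a\in(\sqrt2,2)$ admits small false communities at every density, whereas $a=1$ excludes them for $p>p_*$.

Below $p_*$ the small false communities look strong rather than faint. Theorem 4(c) rules out admissible ones with up to $6.8$ times the null density in sparse layers. For small fixed $p$, Theorem 5(c) produces false communities with $6.9$ times the null density (see Section 4.3).

Some restriction on size is necessary, because the global maximizer is a local maximum even in noise. The results are not vacuous: Lemma 10 gives conditions under which a small planted community is a local maximum.

There are several limitations. We do not optimize $c$, and the case $R(p,a)=1$ is left open. Sets with only a few edges per vertex in very sparse layers are not covered. Theorem 5(c) asserts that false communities exist, not that the algorithm finds them.

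## 4 Proofs

Constants denoted by $C$ may change from line to line. They depend only on $K$ and $a$ unless a subscript indicates otherwise. We always take $n$ large.

### 4.1 Proof of Theorem 3, and Supporting Lemmas

#### 4.1.1 Sketch of the proof

1. At a local maximum, no outside slice has a large excess (Lemma 7).
2. For every pair, many background slices reach their upper quantile of level about $\mathcal E/n$ (vertices) or $\mathcal E/m$ (layers).
3. A reverse Chernoff bound (Lemma 9) turns these two facts into an upper bound on $\mathcal E$.
4. The entropy $\mathcal E$ bounds the selection bias (Lemma 8).

#### 4.1.2 Supporting lemmas

**Lemma 7.** *A local maximum has $\hat\rho>\hat\mu$. The slice $\mathcal S$ of any outside vertex satisfies $(A-\widehat M)[\mathcal S]\le\frac12(\hat\rho-\hat\mu)$. The slice of any outside layer satisfies $(A-\widehat M)[\mathcal S]\le\frac a2(\hat\rho-\hat\mu)$.*

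*Proof.* Every $\ell\in L$ has $W_\ell(B)>0$, since otherwise deleting $\ell$ would increase the positive score. Thus $W=\sum_{\ell\in L}W_\ell(B)_+$ equals $N(\hat\rho-\hat\mu)$.

Adding a vertex increases this sum by at least $bk\,(A-\widehat M)[\mathcal S]$. By local maximality this amount is at most $W(\sqrt{(b+1)/(b-1)}-1)\le W/(b-1)$.

Adding a layer increases the sum by at least $\binom b2(A-\widehat M)[\mathcal S]$. This amount is at most $W((1+1/k)^{a/2}-1)\le aW/(2k)$. ∎

For every $\delta>0$, dominated convergence gives
$$\sum_{(B,L)}e^{-(1+\delta)\mathcal E}\le\sum_{b=2}^ne^{-\delta b\log(en/b)}\sum_{k\ge1}e^{-\delta k}\to0.\tag{4}$$
Put
$$\lambda=\log(enm),\qquad\sigma=\sqrt{p\mathcal E/N},\qquad\eta=\sigma\sqrt{b/n}+b^{-1}\sqrt{p\lambda/n}.$$
From $b+k\le\mathcal E\le(b+k)\lambda$ we get $\sigma\ge\sqrt p/b$ and $\sigma^2b\le8p\lambda$. Hence
$$p/n\le\eta\le4\sqrt{p\lambda/n}=o(p),\qquad\text{and}\qquad\eta\le2\sqrt c\,\sigma\ \text{ when }b\le cn.\tag{5}$$

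**Lemma 8.** *Assume (2) and fix $\delta>0$. W.h.p. the following hold for all $(B,L)$.*

*(i) $N\,\mathrm{kl}(\hat\rho,\rho)\le(1+\delta)\mathcal E$.*

*(ii) $|(\widehat M-M)[\mathcal S]|\le C\eta$ whenever $\mathcal S$ is the box, the union of the slices of $b$ outside vertices, or the union of the slices of $k$ outside layers.*

**Lemma 9.** *Let $S$ be a sum of independent Bernoulli variables with means $q_i<1$. If $r_i\in[0,1]$ and $\sum_ir_i\ge y+1$, then for every $\delta>0$,*
$$-\log\mathbb P(S>y)\le(1+\delta)\sum_i\mathrm{kl}(r_i,q_i)+C_\delta.$$

Both lemmas are proved in Appendix A.

#### 4.1.3 Proof of Theorem 3

Choose $\delta$ small in terms of $\varepsilon$, and then $c$ small in terms of $\delta$. Work on the event of Lemma 8. By (2), $p/K^3\le M\le K^3p$. So in both models $q\asymp p$ and $1-q\ge1/K$. In both models we also have $\hat\rho\le q+\widehat\Delta$.

*Step 1: many background slices are dense.* To each $(B,L)$ with $b\le cn$ assign a nonrandom set of $\lceil n/(2K)\rceil$ outside vertices. Under (F), take them from $V_0$. Under (D), take those whose slices have the largest values of $P[\mathcal S]-\max\{M[\mathcal S],\mu\}$. These are witnesses whenever $(B,L)$ is admissible.

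Let $\alpha=32K\mathcal E/n$, and suppose $\alpha\le1$. For an assigned vertex with slice $\mathcal S$, let $y_{\mathcal S}$ be the largest number with $\mathbb P(A[\mathcal S]\ge y_{\mathcal S})\ge\alpha$. Then
$$\mathbb P(A[\mathcal S]>y_{\mathcal S})<\alpha.\tag{6}$$
The slices are disjoint. So the number of assigned vertices with $A[\mathcal S]\ge y_{\mathcal S}$ is a sum of independent indicators with mean at least $16\mathcal E$. It is below $8\mathcal E$ with probability at most $e^{-2\mathcal E}$. By (4), w.h.p. it is at least $b$ for all these pairs simultaneously.

When $k\le cm$, the same construction for layers, with $\alpha=32K\mathcal E/m$, gives $k$ such layers.

*Step 2: local maximality bounds the quantiles.* Let $(B,L)$ be an admissible local maximum. Apply Lemma 7 to the $b$ vertices from Step 1, average, and use Lemma 8(ii). One of their slices must satisfy
$$y_{\mathcal S}\le M[\mathcal S]+\tfrac12(\hat\rho-\hat\mu)+C\eta.$$
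We claim that consequently
$$y_{\mathcal S}\le P[\mathcal S]+(\tfrac12+c)\widehat\Delta+C\eta.\tag{7}$$
Under (D) this follows from the definition of a witness and (5).

Under (F), the vertex $u\in V_0$ has expected degree $d=(n-1)p$, the smallest in each layer. Expanding $(\mathbb Ed_\ell(v)-d)(\mathbb Ed_\ell(v')-d)\ge0$ gives
$$M_\ell(u,v)+M_\ell(u,v')\le M_\ell(v,v')+p.$$
Averaging over the box gives $M[\mathcal S]\le(\mu+p)/2$. Since $|\hat\mu-\mu|\le C\eta$, we obtain $y_{\mathcal S}\le p+(\hat\rho-p)/2+C\eta$, which implies (7).

Likewise, some layer slice satisfies (7) with $a/2$ in place of $1/2$. Under (F) this uses only the fact that $M\le p$ in the layers of $L_0$.

*Step 3: from quantiles to entropy.* Put
$$r=\eta+(b+k)/N,\qquad x_*=(1+Cc)\widehat\Delta+Cr.$$
Admissibility gives $(b+k)/N\le c\hat\rho$. A slice with $s$ cells has $1/s\le(b+k)/N$. For suitable $C$, (7) therefore yields $y_{\mathcal S}+1/s\le P[\mathcal S]+x$, where $x=x_*/2$ for the vertex slice and $x=ax_*/2$ for the layer slice.

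We apply Lemma 9 to (6). Let $q_i$ be the edge probabilities in the slice, let $\bar q=P[\mathcal S]$, and take $r_i=q_i(1+x/\bar q)$.

Under (F), $\sum_i\mathrm{kl}(r_i,q_i)=sI_q(x)$. If $x>1-q$, the bound we are about to state is trivial.

Under (D), we have $x=O(p)$, $r_i=O(p)$ and $\bar q\ge(1-Cc)q$. So (1) gives
$$\sum_i\mathrm{kl}(r_i,q_i)=(1+O(p))\,s\,x^2\int_0^1\frac{(1-t)\,dt}{\bar q+tx}\le(1+\delta)\,sI_q(x).$$

In both models it follows that
$$\log\frac n{32K\mathcal E}\le(1+\delta)^2\,bk\,I_q\Big(\frac{x_*}2\Big)+C_\delta,\qquad\log\frac m{32K\mathcal E}\le(1+\delta)^2\binom b2I_q\Big(\frac{ax_*}2\Big)+C_\delta.\tag{8}$$
Each inequality also holds trivially when the corresponding $\alpha$ exceeds $1$.

Multiply the first inequality by $b$, multiply the second by $k$, and add. We have
$$\mathcal E=b\log\frac n{\mathcal E}+k\log\frac m{\mathcal E}+b\log\frac{e\mathcal E}b+k\log\frac{e\mathcal E}k.$$
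Both $b/\mathcal E$ and $k/\mathcal E$ are at most $1/\log(1/c)$. For small $c$, the last two terms and $(C_\delta+\log 32K)(b+k)$ therefore total at most $\delta\mathcal E/2$. Admissibility also forces $\binom b2\ge1/c$, so $b^2k\le2(1+\delta)N$. Hence
$$(1-\delta)\,\mathcal E/N\le(1+\delta)^3\,\Psi_{q,a}(x_*).\tag{9}$$

In the few-layer case, $k\log(em/k)\le m=o(\mathcal E)$, because $\mathcal E\ge\log n$. The first inequality of (8) alone then gives (9) with $\Psi_{q,0}$.

*Step 4: the error $r$ is negligible.* Suppose that $r>\delta\widehat\Delta$. Then
$$r\le o(p)+c(q+\widehat\Delta)\le o(p)+cq+cr/\delta,$$
so $r\le Ccp$. For small $c$ this gives $\hat\rho\le Cp$ and $x_*\le Cr/\delta\le1-q$. Now (9) and (1) yield $\sigma\le Cr/\delta$.

On the other hand,
$$\big((b+k)/N\big)^2\le c\hat\rho\,\mathcal E/N\le Cc\,\sigma^2.$$
Together with (5), this gives $r\le C\sqrt c\,\sigma$. The two bounds contradict each other for small $c$.

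Thus $r\le\delta\widehat\Delta$ and $x_*\le(1+C\delta)\widehat\Delta$. Convexity gives $t\Psi(x)\le\Psi(tx)$ for $t\ge1$. So (9) and Lemma 8(i) imply the first inequality of (3). The second follows from $|\hat\mu-\mu|+p/n\le C\eta\le C\delta\widehat\Delta$. ∎

### 4.2 Two Lemmas on Planted Sets

To construct false communities, we plant a set that is strong enough to be a local maximum but too weak to change the law of the network. In this subsection $p$ and $\delta>0$ are fixed, and $\log m\asymp\log n$. The sizes $b,k$ tend to infinity and are at most $(\log n)^2$.

**Lemma 10.** *Suppose that $P=p$ outside the box of $(B,L)$ and that $x=\rho-p>0$. Assume the following.*

*(i) $bk\,I_p(x/2)\ge(1+\delta)\log n$ and $\binom b2I_p(ax/2)\ge(1+\delta)\log m$.*

*(ii) Within the box, the average of $P-p$ is at least $(\frac12+\delta)x$ over the cells at any one vertex, and at least $(\frac a2+\delta)x$ over the cells of any one layer.*

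*Then w.h.p. $(B,L)$ is a local maximum and $\hat\rho-p=(1+o(1))x$.*

*Proof.* By (i) and (1), both $bkx^2$ and $b^2x^2$ are at least a constant multiple of $\log n$. In particular $bx\to\infty$. The following facts hold w.h.p.

- All degrees are $np+O(\sqrt{n\log n})$, so $\widehat M=p+o(x)$ uniformly.
- By Hoeffding's inequality, the observed densities of the $b+k$ families of cells in (ii) are within $o(x)$ of their means. Hence $\hat\rho-p=(1+o(1))x$.
- For some fixed $\delta'>0$, all outside vertex slices have density at most $p+(1-\delta')x/2$, and all outside layer slices have density at most $p+(1-\delta')ax/2$.

The last fact follows from (i) and Chernoff's bound, because $I_p((1-\delta')y)/I_p(y)\to1$ uniformly in $y\in(0,1-p]$ as $\delta'\to0$.

Each $W_\ell(B)$ with $\ell\in L$ is at least of order $b^2x\gg b$. So it stays positive after any vertex move. The table shows the factors by which each move multiplies the numerator and the denominator of $\sqrt{H_a}$, up to errors $o(1/b)$ for vertex moves and $o(1/k)$ for layer moves.

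| Move | Numerator, at most | Denominator |
|---|---|---|
| add a vertex | $1+(1-\delta')/b$ | $1+1/b$ |
| delete a vertex | $1-(1+2\delta)/b$ | $1-1/b$ |
| add a layer | $1+(1-\delta')a/(2k)$ | $1+a/(2k)$ |
| delete a layer | $1-(a+2\delta)/(2k)$ | $1-a/(2k)$ |

Every move lowers the score. ∎

**Lemma 11.** *Let $\mathbb P_0$ be the law with $P\equiv p$. Under $\mathbb P_1$, choose $(B,L)$ uniformly with sizes $b,k$ and raise $P$ to $p+x$ on its box, where $0<x\le1-p-\delta$. If*
$$NI_p(x)\le(1-\delta)(b\log n+k\log m),$$
*then the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero.*

*Proof.* For a set of cells, let $Z$ be its log-likelihood ratio for edge probability $p+x$ against $p$. Put $e_{ij}=i\log n+j\log m$.

A sub-box with $i\ge2$ vertices and $j\ge1$ layers has at most $N\min(i/b,j/k)$ cells. So under the planted law its $Z$ has mean at most $(1-\delta)e_{ij}$.

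For one cell, $|Z|=O(x)$, and the planted mean is $I_p(x)\ge2x^2$. By Hoeffding's lemma there is a fixed $t>0$ with $\log\mathbb Ee^{tZ}\le t(1+\delta/2)I_p(x)$. The sub-box therefore has $Z>(1-\delta/4)e_{ij}$ with planted probability at most $e^{-t\delta e_{ij}/4}$.

Let $\Gamma(B,L)$ be the event that no sub-box exceeds this level. There are at most $b^ik^j$ sub-boxes of each size, so the planted probability of $\Gamma(B,L)$ tends to one.

Let $\Lambda=d\mathbb P_1/d\mathbb P_0$, and let $\widetilde\Lambda\le\Lambda$ be the average of $e^{Z(B,L)}\mathbf 1_{\Gamma(B,L)}$ over all pairs. Then $\mathbb E_0\widetilde\Lambda\to1$.

Consider two pairs that share $i$ vertices and $j$ layers. If their boxes are disjoint, the product of their terms has $\mathbb P_0$-mean at most $1$. Otherwise the product of their likelihood ratios is $e^{Z(\text{union})}e^{Z(\text{intersection})}$, so the truncated product has mean at most $e^{(1-\delta/4)e_{ij}}$. Two uniform pairs have this overlap with probability at most $(b^2/n)^i(k^2/m)^j$. Hence
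$$\mathbb E_0\widetilde\Lambda^2\le1+\sum_{i\ge2,\ j\ge1}\big(b^2n^{-\delta/4}\big)^i\big(k^2m^{-\delta/4}\big)^j=1+o(1).$$
Thus $\widetilde\Lambda\to1$ in $L^2(\mathbb P_0)$. Since $\mathbb E_0(\Lambda-\widetilde\Lambda)\to0$, we get $\mathbb E_0|\Lambda-1|\to0$. ∎

Given $x$, we will use the sizes
$$b=\Bigg\lceil\sqrt{\frac{2(1+2\delta)\log m}{I_p(ax/2)}}\,\Bigg\rceil,\qquad k=\bigg\lceil\frac{(1+2\delta)\log n}{b\,I_p(x/2)}\bigg\rceil.\tag{10}$$
Both are of order $\sqrt{\log n}/x$. They satisfy Lemma 10(i), even if $x$ is changed by a factor $1+o(1)$. They also satisfy
$$N\,\Psi_{p,a}(x)=(1+2\delta+o(1))(b\log n+k\log m).\tag{11}$$

### 4.3 Proof of Theorem 4

*Part (a).* Apply Theorem 3 with $\varepsilon/4$. By (1), $\mathrm{kl}(\hat\rho,\rho)\le C\widehat\Delta^2/p$.

We first check that $|\hat\rho-q|\le C\widehat\Delta$. This is immediate except under (F) with $\hat\rho<p$. In that case it follows from $\mathrm{kl}(\hat\rho,\rho)\ge\mathrm{kl}(\hat\rho,p)\ge(p-\hat\rho)^2/(2p)$.

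For $y,y'$ within $O(cp)$ of $q$ we have
$$\mathrm{kl}(y,y')=(1+O(c))\frac{(y-y')^2}{2q(1-q)}.$$
The bound on $\mathrm{kl}(\hat\rho,\rho)$ in (3) thus equals
$$(1+O(c))\,(1+\varepsilon/4)^2\,\frac{\kappa_a^2\,\widehat\Delta^2}{2q(1-q)}.$$
For small $c$ this is less than $\mathrm{kl}(\hat\rho,y')$ at the two points $y'=\hat\rho\pm(\kappa_a+\varepsilon/2)\widehat\Delta$. Since $\mathrm{kl}(\hat\rho,\cdot)$ increases away from $\hat\rho$, the value $\rho$ lies between these points. The claim follows from $|\Delta-\widehat\Delta|\le|\hat\rho-\rho|+|\hat\mu-\mu|$. In the few-layer case use $\Psi_{q,0}$.

*Part (b).* Let $m=n$ and $x=1/\log n$. Fix $\kappa$ with
$$\max\{1/2,\ a/2,\ \kappa_a-\varepsilon\}<\kappa<\kappa_a.$$
Take $b,k$ from (10) with $\delta$ small, and define $\beta\to0$ by $\beta^3(1-p)=(1-\kappa)x$. Fix a pair $(B^\circ,L^\circ)$ with sizes $\lceil\beta b\rceil$ and $\lceil\beta k\rceil$. Our model has $P=1$ on the box of this pair and $P=p$ elsewhere.

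Among the remaining vertices and layers, plant a uniform pair $(B',L')$ with sizes $b-|B^\circ|$ and $k-|L^\circ|$ and excess $\kappa x$. We have $I_p(\kappa x)/\Psi_{p,a}(x)\to\kappa^2/\kappa_a^2<1$. By (11) and Lemma 11, applied to that subnetwork, the planting changes the law by $o(1)$ in total variation.

After the planting, the box of $(B^\circ\cup B',L^\circ\cup L')$ has average excess $(1+o(1))x$. The average excess at a vertex of $B'$ or a layer of $L'$ is $(\kappa+o(1))x$. At a vertex of $B^\circ$ or a layer of $L^\circ$ it is of order $\beta^2\gg x$. So Lemma 10 applies.

Hence, with or without the planting, w.h.p. there is a local maximum of sizes $b,k$ that contains $(B^\circ,L^\circ)$ and has $\hat\rho-p=(1+o(1))x$. Without the planting, any such pair has $\rho-p=(1-\kappa+o(1))x$ and $\hat\mu,\mu=p+o(x)$. It is $c$-admissible for every fixed $c$, and $\Delta/\widehat\Delta\to1-\kappa$.

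*Part (c).* Let $h(z)=(1+z)\log(1+z)-z$. Then
$$h(\theta z)=z^2\int_0^1\frac{(\theta-t)_+}{1+tz}\,dt.$$
So $3h(z/2)/h(z)$ is the mean of the nonincreasing function $3(\frac12-t)_+/(1-t)$ under the density proportional to $(1-t)/(1+tz)$. Raising $z$ multiplies this density by a decreasing function, so the ratio increases with $z$. At $z=5.8$ it is below $1$, since $3h(2.9)<7.23<h(5.8)$.

Apply Theorem 3 with $\varepsilon\le\varepsilon_0$, and suppose that $\Delta<\varepsilon_0\widehat\Delta$. Then $\rho\le q+2\varepsilon_0\widehat\Delta$. Put $z=\widehat\Delta/q\le5.8$. By (1),
$$\mathrm{kl}(\hat\rho,\rho)\ge(1-O(\varepsilon_0))\,q\,h(z),\qquad\Psi_{q,1}\big((1+\varepsilon)\widehat\Delta\big)\le(1+O(\varepsilon_0)+o(1))\,3q\,h(z/2).$$
For small $\varepsilon_0$ this contradicts (3). ∎

In the other direction, $3h(2.95)>7.428>h(5.9)$. So $x=5.9p$ satisfies the hypothesis of Theorem 5(c) for small $p$, as stated in Section 3.3.

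### 4.4 Proof of Theorem 5

*Parts (a) and (b).* The model is of type (F), with $\rho=p$ and $\mu=p-p/n$. Let $\Psi=\Psi_{p,0}$ in part (a) and $\Psi=\Psi_{p,a}$ in part (b).

In both parts $\sup_x\Psi(x)/I_p(x)<1$. In (a) this holds by strict convexity of $I_p$, since the ratio is continuous and tends to $1/2$ at zero. As $a<2$, the ratio $\Psi(tx)/I_p(x)$ extends continuously to $x\in[0,1-p]$ and $t$ near $1$. So there is $t>1$ with $\Psi(tx)<I_p(x)$ for all $x\in(0,1-p]$.

Apply Theorem 3 with $(1+\varepsilon)/(1-\varepsilon)\le t$, and let $c_1$ be the resulting constant. A $c_1$-admissible local maximum would have $x=\hat\rho-p\ge(1-\varepsilon)\widehat\Delta>0$ and $I_p(x)\le\Psi(tx)$. So w.h.p. none exists.

It remains to remove the condition on the number of edges. W.h.p. $\widehat M=p+o(1)$ uniformly, so every local maximum has $\hat\rho\ge p/2$. The condition is then automatic when $b$ exceeds a constant $b_0=b_0(p,c_1)$.

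Let $b\le b_0$. By Lemma 7 and $a<2$, a local maximum cannot have an outside slice in which every cell is an edge. We show that such a slice exists. Put $w=p^{b_0^2}$ and $C_1=16b_0/w$.

- Suppose $m\ge C_1\log n$, which occurs only in (b). A given $B$ is a clique in fewer than $wm/2$ layers with probability at most $n^{-2b_0}$. So if $c<w/2$, w.h.p. every pair with $b\le b_0$ and $k\le cm$ has a full layer slice.
- Suppose $m<C_1\log n$. Then $k\le cC_1\log n$ in both parts, so $p^{bk}\ge n^{-1/2}$ for small $c$. There are $n^{O(1)}$ pairs, and each lacks a full vertex slice with probability at most $e^{-\sqrt n/2}$.

Taking $c\le c_1$ small proves (a) and (b).

*Part (c).* If $R(p,a)>1$, a suitable $x<1-p$ exists by continuity. Given any such $x$, take $b,k$ from (10). For small $\delta$, (11) shows that Lemma 11 applies. Under $\mathbb P_1$, Lemma 10 shows that w.h.p. the planted pair is a local maximum with $\hat\rho=p+x+o(1)$. The existence of such a local maximum is a property of the network alone, so it holds w.h.p. under $\mathbb P_0$ as well. ∎

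## 5 Discussion

The stopping rule of Multilayer Extraction compares a set with every outside vertex and layer, and these comparisons act as a correction for multiple testing. For faint sets, vertex stability bounds the vertex entropy by one half of the log-likelihood ratio, and layer stability bounds the layer entropy by one quarter of it. The remaining quarter cannot be explained by selection.

Three questions remain. The first is whether an efficient search can reach the false communities of Theorem 5(c). The second is whether Theorem 3 holds conditionally on an observed heavy-tailed degree sequence, with constants that are useful in practice. The third concerns layers that are $r$-uniform hypergraphs. There the calculation of Section 1 gives $(r+1)/4$ in place of $3/4$, which suggests that the margin disappears at $r=3$. We have not proved this.

## Appendix A. Proofs of Lemmas from Section 4.1

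### A.1 Proof of Lemma 8

The relative entropy bound of Hoeffding (1963) gives $\mathbb P(N\,\mathrm{kl}(\hat\rho,\rho)>t)\le2e^{-t}$. Part (i) follows from (4).

For (ii), let $d_\ell(U)=\sum_{v\in U}d_\ell(v)$ and $\xi_\ell(U)=d_\ell(U)-\mathbb Ed_\ell(U)$. For any choice of signs, $\sum_{\ell\in L}\pm\xi_\ell(U)$ is a sum of independent centered variables bounded by $2$. Its variance is at most $2Knp|U|k$.

Apply Bernstein's inequality at probability level $e^{-3\mathcal E}$, with $U=B$ and with $U=[n]$. There are $2^k\le e^{\mathcal E}$ choices of signs, and $\mathcal E\le npbk$. By (4), w.h.p. all pairs satisfy
$$\sum_{\ell\in L}|\xi_\ell(B)|\le C\sqrt{npbk\,\mathcal E},\qquad\sum_{\ell\in L}|\xi_\ell([n])|\le Cn\sqrt{pk\,\mathcal E}.$$
W.h.p. every single degree is also within $C\sqrt{np\lambda}=o(np)$ of its mean.

Let $B'$ be either $B$ or a disjoint set of size $b$. Then
$$\sum_{u\in B',\,v\in B,\,u\ne v}\widehat M_\ell(u,v)=\frac{d_\ell(B')\,d_\ell(B)-\sum_{v\in B\cap B'}d_\ell(v)^2}{d_\ell([n])}.$$
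This differs from the same sum for $M$ by at most
$$C\Big[\frac bn\big(|\xi_\ell(B)|+|\xi_\ell(B')|\big)+\frac{b^2}{n^2}\,|\xi_\ell([n])|+\frac bn\sqrt{np\lambda}\Big].$$
Sum over $\ell\in L$ and divide by the number of terms, which is at least $kb^2/2$. The result is at most
$$C\big(\sigma\sqrt{b/n}+\sigma b/n+b^{-1}\sqrt{p\lambda/n}\big)\le C\eta.$$
This covers boxes and unions of vertex slices. A union of $k$ layer slices is itself a box with the same sizes. ∎

### A.2 Proof of Lemma 9

We use the following fact. If a sum of independent Bernoulli variables has an integer mean, then that mean is both a mode (Darroch, 1964) and a median (Jogdeo and Samuels, 1968).

Let $j=\lfloor y\rfloor+1$, $\psi(t)=\log\mathbb Ee^{tS}$ and $J=\sup_{t\ge0}(tj-\psi(t))$. Since $\sum_ir_i\ge j$, we have $J\le\sum_i\mathrm{kl}(r_i,q_i)$. It therefore suffices to prove
$$-\log\mathbb P(S\ge j)\le J+C\sqrt J+C.$$

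If $j\le\mathbb ES$, then $\mathbb P(S\ge j)\ge1/2$; for $j\ge1$ this follows by lowering the $q_i$ until the mean is $j$. If $j$ is at least the largest possible value of $S$, then $\mathbb P(S\ge j)=e^{-J}$.

Otherwise there is $t>0$ with $\psi'(t)=j$. Under the tilted law $\mathbb Q$, the variable $S$ is a Bernoulli sum with mean $j$ and variance $v=\psi''(t)$, and
$$\mathbb P(S\ge j)=e^{-J}\,\mathbb E_{\mathbb Q}\big[e^{-t(S-j)};\,S\ge j\big].$$
Since $|\psi'''|\le\psi''$,
$$J=\int_0^ts\,\psi''(s)\,ds\ge v\,(t-1+e^{-t})\ge\tfrac13\,v\min(t,1)^2.$$

If $t\le1$, the median property and Jensen's inequality bound the expectation below by $\frac12e^{-2t\sqrt v}\ge\frac12e^{-2\sqrt{3J}}$.

If $t>1$, then $v\le3J$. The mode property and Chebyshev's inequality bound the expectation below by $\mathbb Q(S=j)\ge\frac34(4\sqrt{3J}+1)^{-1}$. ∎

## Appendix B. Proof of Proposition 6

Write $x=r(1-p)$ with $r\in(0,1]$. By (1), $\Psi_{p,a}(x)/I_p(x)$ is the mean of
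$$g(t)=\frac{2(\frac12-t)_++(\frac a2-t)_+}{1-t}$$
under the density on $(0,1)$ proportional to $(1-t)w(t)$, where
$$w(t)=\frac1{\big(1+tr(1-p)/p\big)(1-tr)}.$$
The function $g$ is nonincreasing and not constant. The mean extends continuously to $(p,r)\in(0,1)\times[0,1]$, and it equals $(2+a^2)/4$ at $r=0$. For $p\ge1/2$ the weight $w$ is nondecreasing, so the mean never exceeds this value. This proves the second assertion.

For $r>0$, lowering $p$ multiplies $w$ by a strictly decreasing function, which strictly raises the mean. Thus $R(\cdot,1)$ is continuous and nonincreasing, and it is strictly decreasing wherever it exceeds $3/4$. It remains to show that $R(0.04,1)>1>R(0.05,1)$.

For $p=0.04$ we have $3I_p(0.28)>1.29$ and $I_p(0.56)<1.28$, so $R(0.04,1)>1$.

For $p=0.05$ let $F(x)=3I_p(x/2)-I_p(x)$. The derivative $F''$ has the sign of $-p(1-p)+(1-2p)x-2x^2$, whose roots are $x_1\in(0.06,0.07)$ and $x_2\in(0.38,0.39)$.

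- On $(0,x_1]$, $F$ is strictly concave with $F(0)=F'(0)=0$, so it is negative.
- On $[x_2,0.95]$, $F$ is concave and lies below its tangent at $0.55$. Direct evaluation gives $F(0.55)<-0.011$ and $-0.03<F'(0.55)<0$, so this tangent is negative on the whole interval.
- On $[x_1,x_2]$, $F$ is convex and negative at both endpoints, so it is negative.

Hence the ratio is below $1$ for every $r\in[0,1]$, and $R(0.05,1)<1$ by compactness. ∎
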